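\documentclass[reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\Var}{{\bf Var}\,}
\newcommand{\dist}{{\rm dist}}

\begin{document}

\title{Zipf's and Heaps' laws without independence: the possible vocabulary curves and the least deviations from them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a text as a stationary ergodic sequence of words with probabilities $p_1\ge p_2\ge\ldots>0$.
The mean number of different words among the first $n$ is concave and unbounded, and it does not exceed $\sum_i\min(1,np_i)$.
We prove that every such curve is attained up to an absolute additive constant. This determines all Heaps' laws that are compatible with a given Zipf's law.
We also find, up to absolute constants, the least possible deviations from any such curve, both uniformly and in all moments of order at least two.
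For Heaps' law $Cn^{\beta}$, $0<\beta<1$, the least possible maximal deviation and the least possible maximal mean square deviation over passages of length at most $n$ have order $\log n$.
Finally, any distribution with a tail at least as heavy as a Zipf tail is the word distribution of a mixing text whose whole vocabulary curve is arbitrarily close, in total variation, to that of an independent Zipf text.
\end{abstract}

\section{Introduction}

A {\em text} is a sequence $(X_t)$, $t\in\mathbb Z$, of random words from the dictionary $\{1,2,\ldots\}$.
A {\em passage} is an interval $I=(s,t]$ of integers, and $|I|=t-s$ is its length.
Let $R(I)$ be the number of different words in $I$, and let $R_n=R((0,n])$.
The {\em word distribution} of a stationary text is $p_i=\Prob(X_0=i)$.
We number the words so that $p_1\ge p_2\ge\ldots$, and we consider only distributions with all $p_i>0$.
Zipf's law and Heaps' law are the relations
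\begin{equation}\label{Zipf}
p_i\sim ci^{-1/\theta},\qquad 0<\theta<1,\quad c>0,
\end{equation}
\begin{equation}\label{Heaps}
R_n\sim Cn^{\beta},\qquad 0<\beta<1,\quad C>0.
\end{equation}

For independent words, (\ref{Zipf}) implies (\ref{Heaps}) with $\beta=\theta$ and $C=c^\theta\Gamma(1-\theta)$.
Bahadur (1960) obtained this in probability, and Karlin (1967) almost surely.
Karlin also showed that $R_n$ is asymptotically normal, with variance of order $n^\theta$.

Chebunin and Kovalevskii (2016) found the limit of the whole process of deviations.
On this basis, Chebunin and Kovalevskii (2017) built a test of the hypothesis $p_i=ci^{-1/\theta}(1+o(i^{-1/2}))$ for independent words.
It measures how far $R_1,\ldots,R_n$ lie from a power function.

In applications, Heaps' law is often regarded as a consequence of Zipf's law; see van Leijenhorst and van der Weide (2005) and L\"u et al.\ (2010).
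But the words of real texts are dependent, and neither the mean nor the variance of $R_n$ agrees with the independent model (Gerlach and Altmann, 2014; Altmann and Gerlach, 2016).
D\k{e}bowski (2025) derived a lower bound of Heaps' type from Zipf's law for stationary texts with $\Prob(X_t=i\mid X_0=i)\le Ap_i^\delta$, $t\ge1$.
D\k{e}bowski (2026) examined which properties of $\E R_n$ survive under stationarity alone.
We know of no earlier description of all the curves compatible with a given $p$, and of no earlier lower bound on the deviations from Heaps' law that holds for all texts.

Two restrictions on a stationary text are classical.
The increment $\E R_n-\E R_{n-1}$ is the probability that $X_0$ differs from the preceding $n-1$ words, so $\E R_n$ is concave (Denning and Schwartz, 1972).
By the union bound,
\begin{equation}\label{U}
\E R_n\le U_p(n):=\sum_{i}\min(1,np_i)=\min_{j\ge0}\,(j+n\bar p_j),\qquad \bar p_j=\sum_{i>j}p_i .
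\end{equation}

We prove that, up to an additive constant, there are no other restrictions on an unbounded curve (Theorem 4.1).
So, for stationary ergodic texts, (\ref{Zipf}) is compatible with (\ref{Heaps}) if and only if $\beta<\theta$, or $\beta=\theta$ and $C\le c^\theta/(1-\theta)$.

We also determine how closely a text can follow an unbounded concave sublinear curve in all its passages (Theorems 3.1 and 3.2).
The answer is the depth of the deepest Cantor construction supported by the slopes of the curve.
In particular, no text obeys Heaps' law with a bounded error in all passages.
An error of order $\log n$ is unavoidable among the passages of length at most $n$, and this order is attained.

For testing, we show that independence cannot be replaced by mixing.
If the tail of $p$ is at least as heavy as a Zipf tail, then no test based on $(R_n)$ separates the mixing texts with word distribution $p$ from the independent Zipf texts (Corollary 2.1).

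The proofs connect vocabulary growth with irregularities of distribution.
The lower bound uses the orthogonal functions of Roth (1954) and the Riesz products by which Hal\'asz (1981) reproved the theorem of Schmidt (1972b).
Schmidt (1972a) and Tijdeman and Voorhoeve (1981) studied the sets of thresholds at which a sequence in $[0,1)$ can have bounded discrepancy.
Their results are the closest relatives of Theorems 3.1 and 3.2, and our insertion of thresholds one by one is in the spirit of the latter paper.
Our depth is akin to the splitting number of Bateman (2009).

Section 2 shows how to change the word distribution of a text while keeping its vocabulary curve.
Section 3 gives the least deviations from a curve, and Section 4 the link between the two laws.
Section 5 contains the proofs. Throughout, $[x]$ is the integer part of $x$, and $\|\cdot\|_r$ is the norm in $L^r(\Prob)$.

\section{Change of the word distribution}

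A text $X$ is a {\em stationary coding} of a text $Y$ if $X_t=f(T^tY)$, where $T$ is the shift and $f$ is measurable.
Such a coding preserves stationarity, ergodicity, and mixing in the sense of ergodic theory.

\medskip
{\bf Theorem 2.1}
Let $Y$ be a stationary ergodic text with word distribution $q$. Let $p$ be a word distribution with $\bar p_j\ge\bar q_j$ for all $j$, and let $\varepsilon>0$.
Then $Y$ has a stationary coding $X$ with word distribution $p$ such that
\[
\Prob\big(R^X_n=R^Y_n\ \mbox{for all}\ n\ge1\big)\ge1-\varepsilon .
\]
Moreover, a.s.\ $|R^X(I)-R^Y(I)|\le1$ for all passages $I$, and $R_n^X=R_n^Y$ for all large $n$.

\medskip
{\bf Corollary 2.1}
Let $0<\theta<1$, and let $p$ be a word distribution. Suppose that
\begin{equation}\label{tail}
\liminf_{j\to\infty} j^{1/\theta-1}\bar p_j>0 .
\end{equation}
Then there is a word distribution $q$ with $q_i=ci^{-1/\theta}$, $i\ge2$, that has the following property.
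For every $\varepsilon>0$, some stationary mixing text with word distribution $p$ has the law of $(R_n)_{n\ge1}$ within $\varepsilon$, in total variation, of its law for independent words with distribution $q$.
If (\ref{tail}) fails, then $\liminf R_n/n^\theta=0$ a.s.\ for every stationary text with word distribution $p$.

\medskip
This $q$ satisfies the hypothesis of Chebunin and Kovalevskii (2017).
For any test based on $R_1,\ldots,R_n$, the rejection probabilities for the two texts differ by at most $\varepsilon$, whatever $n$ is.
Tests that use the counts of individual words are not covered by this statement.

\medskip
{\bf Example 2.1}
Probabilities proportional to $1/(i\log^2(i+1))$ satisfy (\ref{Zipf}) for no $\theta$, and satisfy (\ref{tail}) for every $\theta$.

\section{Deviations from a given curve}

A {\em growth curve} is a sequence $V(n)$, $n\ge0$, with $V(0)=0$ and $V(n)\to\infty$, whose {\em slopes} $v_n=V(n)-V(n-1)$ satisfy
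\[
1\ge v_1\ge v_2\ge\ldots,\qquad v_n\to0 .
\]
Examples are $\min(n,Cn^\beta)$ and $U_p(n)$. The minimum of two growth curves is a growth curve.

A closed interval $J\subset[0,1]$ of length $|J|>0$ is {\em $n$-heavy} if $v_i\in J$ for at least $1/|J|$ indices $i\le n$.
A {\em Cantor system of depth $d\ge0$} is a family of closed intervals $J_u\subset[0,1]$, indexed by the binary strings $u$ of length at most $d$, with the following property.
If $u$ is shorter than $d$, then $J_{u0}$ and $J_{u1}$ lie in $J_u$, the first to the left of the second, and
\[
\dist(J_{u0},J_{u1})\ge\max(|J_{u0}|,|J_{u1}|).
\]
In particular, $|J_{ui}|\le|J_u|/2$.
The system is $n$-heavy if its $2^d$ terminal intervals are $n$-heavy.
Let $d_n=d_n(V)$ be the largest depth of an $n$-heavy system.

\medskip
{\bf Lemma 3.1}
For any growth curve, $0\le d_n\le\log_2(1+V(n))$.
If $V(n)\sim Cn^\beta$ with $C>0$ and $0<\beta<1$, then $d_n\to\infty$.
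If, moreover, $V(n)=Cn^\beta+O(n^{\beta-\varepsilon})$ with $0<\varepsilon\le\beta$, then $d_n\ge\frac{\varepsilon}{2}\log_3n-O(1)$.

\medskip
The lower bound needs no assumption on the text.

\medskip
{\bf Theorem 3.1}
There is an absolute constant $c_0>0$ such that, for any growth curve $V$, any random or non-random words $X_1,\ldots,X_{2n}$ and any $2\le r\le\infty$,
\[
\max_{I\subset(0,2n],\ |I|\le n}\big\|R(I)-V(|I|)\big\|_r\ \ge\ c_0\sqrt{d_n\min(r,d_n)}-1 .
\]

One text attains this order for all $n$ and $r$ at once.

\medskip
{\bf Theorem 3.2}
For any growth curve $V$ there is a stationary ergodic text such that, for all $n\ge1$ and $2\le r\le\infty$,
\begin{equation}\label{mean}
|\E R_n-V(n)|\le50,
\end{equation}
\begin{equation}\label{sup}
\sup_{|I|=n}|R(I)-V(n)|\le82+32d_n\quad\mbox{a.s.},
\end{equation}
\begin{equation}\label{mom}
\|R_n-V(n)\|_r\le C_0\Big(1+\sqrt{d_n\min(r,d_n)}\Big).
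\end{equation}
Here $C_0$ is an absolute constant.

\medskip
This text is a coding of a group rotation, so it is not mixing. The constants are not optimised.
Applying the three statements above to $V(n)=\min(n,Cn^\beta)$ and to $V(n)=\E R_n$, we get

\medskip
{\bf Corollary 3.1} Let $C>0$ and $0<\beta<1$.

(a) There is $c_1>0$ such that, for all large $n$, every sequence of $n$ words has a passage $I$ with $|R(I)-C|I|^\beta|\ge c_1\log n$.

(b) If a stationary text has $\E R_n\sim Cn^\beta$, then $\Var R_n$ is unbounded.
If $\E R_n=Cn^\beta+O(n^{\beta-\varepsilon})$ with $\varepsilon>0$, then $\max_{k\le n}\Var R_k\ge c_2\log n$ for some $c_2>0$ and all large $n$.

(c) There is a stationary ergodic text with $\E R_n=Cn^\beta+O(1)$ and $\Var R_n=O(\log n)$, such that a.s.\ $R(I)=Cn^\beta+O(\log n)$ uniformly over the passages of length $n$.

\medskip
{\bf Example 3.1}
By Theorems 3.1 and 3.2, some text follows $V$ with a bounded error in all passages if and only if $d_n$ is bounded.
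This is the case for the logarithmic curve with slopes $v_i=a/(a+i-1)$, $a>0$.
Indeed, an interval $J$ with left end $x>0$ contains at most $a|J|/x^2+1$ slopes.
If it is heavy and $|J|\le1/2$, then $|J|/x\ge(2a)^{-1/2}$.
But in a system of depth $d\ge1$, the terminal intervals inside $J_1$ have $|J|/x\le2^{1-d}$.

\section{Link between the two laws}

{\bf Theorem 4.1}
Let $p$ be a word distribution.
For every stationary ergodic text with word distribution $p$, the sequence $\E R_n$ is a growth curve that does not exceed $U_p$.
Conversely, for every growth curve $V\le U_p$ there is a stationary ergodic text with word distribution $p$ that satisfies (\ref{mean}), (\ref{sup}) and (\ref{mom}).

\medskip
So prescribing the word distribution does not change the order of the least deviations.

\medskip
{\bf Corollary 4.1}
Let $p$ satisfy (\ref{Zipf}). A stationary ergodic text with word distribution $p$ for which (\ref{Heaps}) holds a.s.\ exists if and only if
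\[
\beta<\theta,\qquad\mbox{or}\qquad\beta=\theta\ \ \mbox{and}\ \ C\le\frac{c^\theta}{1-\theta}.
\]

The frequencies of words in Theorem 4.1 may converge slowly.
The next theorem shows that two different exponents can also be seen within every long passage.

\medskip
{\bf Theorem 4.2}
Let $p$ satisfy (\ref{Zipf}), and let $0<\beta<\theta$ and $C>0$.
There is a non-random text with the following properties, uniformly over the passages $I$ of length $n\to\infty$.
First, $R(I)=Cn^\beta+O(\log n)$.
Second, for any sequence $i_n=o(n^\beta)$, the word $i$ occurs in $I$ exactly $(1+o(1))np_i$ times, uniformly in $i\le i_n$.

\medskip
The range of $i$ cannot be extended beyond order $n^\beta$, since the passage contains only about $Cn^\beta$ different words.

\section{Proofs}

{\em Proof of Theorem 2.1}

We may assume that $\varepsilon<1/2$.
Since $Y$ is ergodic and uses infinitely many words, its law has no atoms, and $T$ is aperiodic.
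We recode $Y$ in steps $j=1,2,\ldots$. Each step carries out one transfer in the sense of Hardy, Littlewood and P\'olya (1952).

Before step $j$, the text is a stationary coding of $Y$.
It consists of {\em final} words $1,\ldots,j-1$ with probabilities $p_1,\ldots,p_{j-1}$, and of {\em provisional} words, written in a separate alphabet.
The probabilities $r_1\ge r_2\ge\ldots>0$ of the provisional words satisfy
\begin{equation}\label{maj}
r_1+\ldots+r_i\ge p_j+\ldots+p_{j+i-1},\qquad i\ge1 .
\end{equation}
For $j=1$ all words are provisional, and (\ref{maj}) is the assumption of the theorem.

Choose $a$ with $r_a\ge p_j>r_{a+1}$. Only the provisional words $a$ and $a+1$ take part in step $j$.
By ergodicity, there is $g$ such that, with probability greater than $1/2$, both words occur in $(-g,0]$ and both occur in $(0,g]$.
Each earlier step $i$ has created {\em zones}, defined below, that cover a given position with probability at most $\varepsilon2^{-i}$.
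Let $E$ be the event that both words occur in both passages and that $0$ lies in no earlier zone. Then $\Prob(E)>0$.

Take an integer $L\ge2^{j+1}g/\varepsilon$.
By Rokhlin's lemma, there is an event whose $L$ consecutive shifts are disjoint and have total probability greater than $1-\Prob(E)$.
One of these shifts meets $E$ in an event $F$ of positive probability.
Call $t$ a {\em marker} if $T^tY\in F$, and call $(t-g,t+g]$ its zone.
The markers are at least $L$ apart, so the zones cover a given position with probability at most $2g/L\le\varepsilon2^{-j}$.

Consecutive markers $t<t'$ cut $\mathbb Z$ into finite segments $(t,t']$.
For $F'\subset F$, interchange the two words in the segments with $T^tY\in F'$.
As $F'$ grows continuously from $\emptyset$ to $F$, the probability of the word $a$ moves continuously from $r_a$ to $r_{a+1}$.
We stop when it equals $p_j$, and rename this word as the final word $j$.
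The other word now has probability $r_a+r_{a+1}-p_j\in[r_{a+1},r_a]$.
The sum of the first $i$ new provisional probabilities is at least $ip_j$ if $i<a$, and equals $r_1+\ldots+r_{i+1}-p_j$ if $i\ge a$.
So (\ref{maj}) holds for $j+1$.

A position is provisional after step $j$ with probability $\bar p_j\to0$.
Hence a.s.\ every position becomes final, and the limit $X$ is a stationary coding with word distribution $p$.

Step $j$ changes $R(I)$ by at most 1, because the set of positions occupied by the two words is unchanged.
Suppose that it does change $R(I)$.
Then $I$ is not inside one segment, so it contains a marker $t$ and also $t+1$.
Further, $I$ lies in the zone of $t$.
Otherwise $I$ would contain $(t-g,t]$ or $(t,t+g]$, and would contain both words before and after the step.
Later markers avoid this zone, so no later step changes $R(I)$.
Thus $|R^X(I)-R^Y(I)|\le1$.

Finally, step $j$ changes $R_n$ only if $(0,n]$ lies in a zone of this step.
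With probability at least $1-\varepsilon$, position 1 lies in no zone.
By the Borel--Cantelli lemma, it a.s.\ lies in finitely many zones, and each zone is finite. \hfill$\Box$

\bigskip
{\em Proof of Corollary 2.1}

Under (\ref{tail}), put $q_i=ci^{-1/\theta}$ for $i\ge2$ and $q_1=1-\bar q_1$.
For small $c>0$ we have $q_1\ge q_2$ and $\bar q_j\le\bar p_j$ for all $j$.
Apply Theorem 2.1 to independent words with distribution $q$.

If (\ref{tail}) fails, then $\bar p_j=o(j^{1-1/\theta})$ along a subsequence.
For $n=[j/\bar p_j]$, (\ref{U}) gives $\E R_n\le2j=o(n^\theta)$ along this subsequence. Now use Fatou's lemma. \hfill$\Box$

\bigskip
{\em Proof of Lemma 3.1}

The interval $[0,1]$ is $n$-heavy, so $d_n\ge0$.
In an $n$-heavy system, every terminal interval $J$ except the leftmost one lies in some $J_{u1}$.
Its left end is therefore at least $|J_{u1}|\ge|J|$, and the slopes $v_i\in J$, $i\le n$, have sum at least 1.
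Hence $2^{d_n}-1\le V(n)$.

Let $V(n)\sim Cn^\beta$. Choose $\eta=\eta_n\to0$ such that $\eta^2n^\beta\ge1$ and $|V(k)-Ck^\beta|\le\eta^2n^\beta$ for $n/4\le k\le2n$.
By concavity, $v_k$ lies between the difference quotients of $V$ over the $[\eta n]$ steps before $k$ and over the $[\eta n]$ steps after $k$. So
\[
v_k=C\beta k^{\beta-1}+O(\eta n^{\beta-1}),\qquad n/2\le k\le n .
\]
The points $C\beta k^{\beta-1}$ have spacings of order $n^{\beta-2}$, and span an interval $G$ with length of order $n^{\beta-1}$.
For a large constant $K\ge1$, any subinterval of $G$ of length at least $K\eta n^{\beta-1}$ thus contains at least $\eta n$ of these slopes, and is $n$-heavy.
The middle-thirds construction in $G$ gives $d_n\ge\log_3(1/\eta)-O(1)$.
Under the last assumption of the lemma, we can take $\eta$ of order $n^{-\varepsilon/2}$. \hfill$\Box$

\bigskip
{\em Proof of Theorem 3.1}

Write $d=d_n$, and let $\Delta$ be the maximum in the theorem.
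As we may take $c_0\le1/24$, we can assume that $d\ge24$ and $\Delta\le d$.
Put $m=[d/12]$ and $\Delta'=4\Delta+1$.

{\em Step 1: scales.}
Fix an $n$-heavy system of depth $d$.
For a binary string $u=u_1\ldots u_j$, let $\varphi(u)=0^5u_10^5\ldots u_j0^5$, where $0^5$ stands for five zeros.
Below, $u$ has length less than $m$, $w$ has length $m$, and $w\succ u$ means that $w$ begins with $u$.
Let $\delta_u$ be the distance between $J_{\varphi(u)0}$ and $J_{\varphi(u)1}$, and let $T_w$ be a terminal interval inside $J_{\varphi(w)}$.
The lengths at least halve at every level, so
\[
\delta_\emptyset\le2^{-5},\qquad\delta_{ui}\le2^{-5}\delta_u,\qquad|T_w|\le2^{-d/2}\delta_u\ \ \mbox{for}\ w\succ u .
\]
Define powers of two $h_u$ and $H_w$ by
\[
1/32<h_u\delta_u\le1/16,\qquad1/8<H_w|T_w|\le1/4 .
\]
Then $h_u\ge2$ and $h_{ui}\ge16h_u$. For $w\succ u$ we have $H_w\ge h_u$ and
\begin{equation}\label{room}
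H_w\delta_u\ge2^{d/2}/8\ge2(4d+1)\ge2\Delta' .
\end{equation}

The interval $T_w$ contains at least $4H_w$ consecutive slopes among the first $n$.
So there is $k_w$ with $H_w<k_w\le n-H_w$ and $v_i\in T_w$ for $|i-k_w|\le H_w$. Put $x_w=v_{k_w}$.
The points $x_w$ with $w\succ u$ lie in an interval of length $3\delta_u$.
Those with $w\succ u1$ exceed those with $w\succ u0$ by at least $\delta_u$.

{\em Step 2: from different words to gaps.}
Let $g(t)$ be the distance from $t$ back to the previous occurrence of the word $X_t$, with $g(t)=\infty$ if there is none.
For $0\le s<a<b\le2n$,
\begin{equation}\label{gaps}
R((s,b])-R((s,a])=\#\{t\in(a,b]:\ g(t)\ge t-s\}.
\end{equation}
Let $\chi_w(t)$ be the indicator of $g(t)\ge k_w$. Suppose that $(a,b]\subset(n,2n]$ and $b-a\le H_w$.
Then $\sum_{a<t\le b}\chi_w(t)$ is at least (\ref{gaps}) with $s=a-k_w$, and at most (\ref{gaps}) with $s=b-k_w$.
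In both cases the passages have length at most $n$, and $V(b-s)-V(a-s)$ is a sum of $b-a$ slopes from $T_w$.
This sum differs from $(b-a)x_w$ by at most $1/4$. Therefore
\begin{equation}\label{disc}
\Big\|\sum_{a<t\le b}(\chi_w(t)-x_w)\Big\|_r\le\Delta' .
\end{equation}

{\em Step 3: quiet blocks.}
Let $H=\max_wH_w\le n$. For a power of two $h\le H$, cut $(n,n+H]$ into consecutive {\em $h$-blocks} of length $h$.
An $h_u$-block is {\em $u$-quiet} if, at each of its points $t$, the values $\chi_w(t)$ with $w\succ u$ are all equal.

Let $w'$ and $w''$ have the least and the greatest $k_w$ among $w\succ u$.
Then $\chi_{w'}(t)-\chi_{w''}(t)$ is the indicator that these values are not all equal.
Put $H'=\min(H_{w'},H_{w''})$.
By (\ref{disc}) and (\ref{room}), the expected number of such $t$ in an $H'$-block is at most $3\delta_uH'+2\Delta'\le4\delta_uH'$.
So the expected proportion of $h_u$-blocks that are not $u$-quiet is at most $4\delta_uh_u\le1/4$.

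Let $f_u$ equal $1$ on the first half and $-1$ on the second half of every $u$-quiet block, and $0$ elsewhere.

{\em Step 4: the Riesz product.}
Choose $w\in\{0,1\}^m$ and $\tau\in(n,n+H]$ uniformly, independently of each other and of the text.
Let $(a,a+H_w]$ be the $H_w$-block containing $\tau$, and put
\[
Z=\sum_{a<t\le\tau}(\chi_w(t)-x_w).
\]
By (\ref{disc}), $\|Z\|_r\le\Delta'$. With $\gamma=\min(1,\sqrt{r/m})$, define
\[
F_j=(2w_{j+1}-1)f_{w_1\ldots w_j}(\tau),\quad0\le j<m,\qquad\Psi_j=\prod_{i<j}(1+\gamma F_i)\ge0 .
\]
Given the text, $\tau$ and $w_1,\ldots,w_j$, the variable $F_j$ has mean zero.
So $\E\Psi_m=1$ and $\E\Psi_m^2\le(1+\gamma^2)^m$.
If $1/r+1/r'=1$, interpolation between $L^1$ and $L^2$ gives $\|\Psi_m\|_{r'}\le\exp(\gamma^2m/r)\le e$.

We claim that $\E ZF_j\Psi_j\ge2^{-10}$.
Condition on the text, on $u=w_1\ldots w_j$, and on the $h_u$-block $Q$ that contains $\tau$.
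If $Q$ is not $u$-quiet, then $F_j=0$.
Let $Q$ be $u$-quiet. It lies in a single $H_w$-block for each $w\succ u$.
Hence on $Q$ we have $Z=c_w+\Gamma(\tau)-x_w\tau$, where $c_w$ does not depend on $\tau$ and $\Gamma$ does not depend on $w$.
The average of $(2w_{j+1}-1)Z$ over $w\succ u$ is then a linear function $c-\sigma\tau$ with $\sigma\ge\delta_u/2$.

Under our conditioning, $\Psi_j$ is a function of $\tau$. For $j\ge1$, put $h'=h_{w_1\ldots w_{j-1}}\le h_u/16$.
Each factor of $\Psi_j$ has average 1 on each of its own blocks, and the later factors are constant on these blocks.
So $\Psi_j$ has average 1 on every $h'$-block.
Let $t_1$ and $t_2$ be the means of $\tau$, with weights $\Psi_j$, over the two halves of $Q$.
Each is within $h'/2$ of the centre of its half, so $t_2-t_1\ge h_u/4$. This also holds for $j=0$, when $\Psi_0=1$.
The conditional mean of $ZF_j\Psi_j$ is therefore
\[
\tfrac12(c-\sigma t_1)-\tfrac12(c-\sigma t_2)\ge\delta_uh_u/16\ge2^{-9}.
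\]
The claim now follows from Step 3.

Since $\Psi_m-1=\gamma\sum_{j<m}F_j\Psi_j$, H\"older's inequality gives
\[
2^{-10}\gamma m\le\E Z(\Psi_m-1)\le(1+e)(4\Delta+1).
\]
Here $\gamma m=\sqrt{m\min(r,m)}$ and $m\ge d/24$, which proves the theorem. \hfill$\Box$

\bigskip
{\em Proof of Theorem 3.2}

We cut the range of slopes into cells. Each cell receives an evenly spread set of positions, and a finite list of words that is used there in cyclic order.

{\em Step 1: cells.}
For $0<x\le1$, put
\[
\ell(x)=\#\{i:\ v_i>x\},\qquad W(x)=\int_x^1\ell(y)\,dy=\max_{n\ge0}\,(V(n)-nx).
\]
The function $W$ is convex and non-increasing, $W(1)=0$ and $W(+0)=\infty$. Also
\begin{equation}\label{Vint}
V(n)=\int_0^1\min(n,\ell(x))\,dx .
\end{equation}
For an interval $S=[a,b]\subset(0,1]$, let $\ell_S$ be the average of $\ell$ on $S$, and let
\[
\kappa(S)=\int_S(\ell-\ell_S)^+dx=\int_S(\ell_S-\ell)^+dx .
\]
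This is the greatest vertical distance between $W$ and its chord over $S$.
For fixed $b$ it is continuous in $a$, tends to $0$ as $a\to b$, and tends to infinity as $a\to0$.
So we can choose numbers $1=\alpha_0>\alpha_1>\ldots$, linearly independent over the rationals, such that the {\em cells} $S_k=[\alpha_k,\alpha_{k-1}]$ satisfy
\[
12<\kappa(S_k)<13 .
\]
Put $\mu_k=\int_{S_k}\ell\,dx$, $M_k=[W(\alpha_k)]$ and $m_k=M_k-M_{k-1}$.
Since $\mu_k\ge\kappa(S_k)>12$, we have $\alpha_k\to0$ and $m_k\ge12$. Also $|m_k-\mu_k|<1$.
The definition of $\kappa$ gives, for every $n$,
\begin{equation}\label{sep}
\begin{array}{ll}
n|S_k|>\mu_k+12 & \mbox{if $\ell\le n$ a.e.\ on $S_k$},\\[2pt]
n|S_k|<\mu_k-12 & \mbox{if $\ell\ge n$ a.e.\ on $S_k$},
\end{array}
\end{equation}
\begin{equation}\label{border}
0\le\min(\mu_k,n|S_k|)-\int_{S_k}\min(n,\ell)\,dx\le13 .
\end{equation}
For (\ref{border}), note that the difference is the smaller of $\int_{S_k}(\ell-n)^+dx$ and $\int_{S_k}(n-\ell)^+dx$.

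A {\em piece} is an interval that is a union of finitely many cells.
Its {\em rank} is the largest depth of a Cantor system inside it that is $n$-heavy for some $n$.
The rank is finite, since a piece contains finitely many slopes.
It is at least $0$, since $12<\kappa(S_k)\le|S_k|\,\#\{i:v_i\in S_k\}$.
Let $\rho_k$ be the rank of $[\alpha_k,1]$, $k\ge1$.

Every piece $G$ has a {\em centre}, that is, a point $z\in G$ such that each piece $H\subset G$ with $\dist(H,z)\ge|H|$ has smaller rank than $G$.
Indeed, let $H,H'\subset G$ be pieces of the same rank as $G$.
Then $\dist(H,H')<\max(|H|,|H'|)$, since otherwise their systems would join into a deeper one.
So the finitely many intervals $\{x\in G:\dist(x,H)<|H|\}$ that correspond to such pieces meet pairwise.
They have a common point, and this point is a centre.

{\em Step 2: the order of the endpoints.}
We mark the points $\alpha_k$, $k\ge1$, one at a time. Initially only $0$ and $1$ are marked.
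Suppose that $c$ is marked when its nearest marked neighbours are $a<c<b$.
Its {\em tent} $\Lambda_c$ is the function that equals $1$ at $c$, vanishes outside $(a,b)$, and is linear on $[a,c]$ and on $[c,b]$.
We find an order such that, for all $k\ge1$,
\begin{equation}\label{tents}
\sum_c\Lambda_c(\alpha_k)\le32(\rho_k+1),\qquad\sum_c|\Lambda_c(\alpha_{k-1})-\Lambda_c(\alpha_k)|\le11 .
\end{equation}

To {\em cut out} a cell means to mark its unmarked endpoints.
Let $G$ be an interval between neighbouring marked points, and let $y$ be one of its ends.
To {\em peel} $G$ towards $y$, cut out a cell containing the midpoint of $G$.
At most two parts of $G$ remain, each of length at most $|G|/2$.
Set aside the part far from $y$, if there is one, and repeat with the part adjacent to $y$, if there is one.
Every part $H$ that is set aside is a piece, and $\dist(H,y)\ge|H|$.

In round $0$ we peel $[0,1]$ towards $0$.
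A piece $G$ set aside in round $i-1$ is treated in round $i$ as follows.
Choose $z\in G$, cut out a cell containing $z$, and peel both remaining parts of $G$ towards this cell.
For even $i$, let $z$ be a centre of $G$. Then the pieces set aside have smaller rank than $G$.
For $i=2j+1$, let $z$ be the point of $G$ nearest to
\[
\gamma_j=\inf\{\alpha_k:\ k=0\ \mbox{or}\ \rho_k\le j\}.
\]
Then no piece set aside has $\gamma_j$ in its interior.
Each piece is exhausted in finitely many operations, and different pieces do not interact.
So we may finish each piece of round $0$ before continuing that round. This orders all the points.

Fix $x$, and consider one peeling towards $y$. Let $G^i$ be the part adjacent to $y$ after the $i$th cut.
If $x\in G^i$, then each of the (at most two) tents of this cut is at most $|x-y|/|G^i|$ at $x$.
The lengths $|G^i|$ at least halve, so these cuts contribute at most 4 to $\sum_c\Lambda_c(x)$.
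The next cut contributes at most 2, and the later ones nothing.
Thus a peeling contributes at most 6, and a whole round at most 8.
A piece contributes only if $x$ is in its interior.

Let $x=\alpha_k$ and $\rho=\rho_k$, so that $x\ge\gamma_\rho$.
A piece set aside in round $2\rho+1$ with $x$ in its interior lies in $[\gamma_\rho,1]$, and has rank at most $\rho$.
After $\rho+1$ further even rounds, no piece is left inside it.
So only the rounds $0,\ldots,4\rho+2$ contribute. This proves the first bound in (\ref{tents}).

For the second bound, let $[0,1]=G_0\supset G_1\supset\ldots\supset G_e=S_k$ be the successive different intervals between neighbouring marked points that contain $S_k$.
The tent that splits $G_{i-1}$ changes by $|S_k|/|G_i|$ across $S_k$. All other tents vanish on $S_k$.
A cut accounts for at most two of these splits, and of any two consecutive cuts in this chain at least one belongs to a peeling.
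So any five consecutive splits include a complete cut of a peeling.
Such a cut either ends the chain or at least halves the length.
Hence $|G_{i+5}|\le|G_i|/2$ whenever $i+5<e$, and
\[
\sum_{i=1}^e|S_k|/|G_i|\le1+5(1+1/2+1/4+\ldots)=11 .
\]

{\em Step 3: the text.}
Let $\omega_0,\omega_1,\ldots$ be independent. Here $\omega_0$ is uniform on $\{0,\ldots,m_1-1\}$, and $\omega_k$ is uniform on $[0,m_km_{k+1})$ for $k\ge1$.
Put $\xi(\alpha_k,t)=\omega_k+\alpha_kt$ and $\xi(0,t)=0$.
We define integers $N(c,t)$ and errors $D(c,t)=N(c,t)-\xi(c,t)$ in the order of Step 2.
For $c=0$ and $c=1$, let $N=\xi$.
If $c=(1-\lambda)a+\lambda b$ is marked between $a$ and $b$, let
\[
N(c,t)=\big[\,\xi(c,t)+(1-\lambda)D(a,t)+\lambda D(b,t)+1/2\,\big].
\]
The expression in brackets equals $(1-\lambda)N(a,t)+\lambda N(b,t)$ plus a term that does not depend on $t$.
By induction, the increments $N(c,t)-N(c,t-1)$ are $0$ or $1$, and are non-decreasing in $c$.

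Write $D(c,t)=(1-\lambda)D(a,t)+\lambda D(b,t)+e_c(t)$.
The fractional part of $\xi(c,t)$ is uniform and independent of the variables used before.
So, for fixed $t$, the rounding errors $e_c(t)$ are independent and uniform on $(-1/2,1/2]$. By induction,
\begin{equation}\label{series}
D(\alpha_k,t)=\sum_ce_c(t)\Lambda_c(\alpha_k),
\end{equation}
and the sum is finite.

Put $K_k(t)=N(\alpha_{k-1},t)-N(\alpha_k,t)$, and let $A_k$ be the set of $t$ with $K_k(t)=K_k(t-1)+1$.
These sets are disjoint, and $\Prob(t\in A_k)=|S_k|$ because $\E D=0$. So they a.s.\ partition $\mathbb Z$.
By (\ref{tents}) and (\ref{series}), for every passage $I$,
\begin{equation}\label{even}
\big|\,\#(A_k\cap I)-|S_k|\,|I|\,\big|\le11 .
\end{equation}
At $t\in A_k$ we write the word $Y_t=(k,\ K_k(t)\bmod m_k)$.

Each $D(c,t)$ is a fixed function of the fractional parts of the $\xi(\alpha_k,t)$.
So $Y_t$ is a fixed function of the point $(\xi(\alpha_k,t))_{k\ge0}$ of the compact group
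\[
(\mathbb Z/m_1\mathbb Z)\times\prod_{k\ge1}(\mathbb R/m_km_{k+1}\mathbb Z).
\]
This point is uniformly distributed, and moves by the rotation through $(\alpha_k)_{k\ge0}$.
By rational independence, no non-trivial character equals 1 at $(\alpha_k)_{k\ge0}$, so the rotation is ergodic.
Thus $Y$ is stationary and ergodic.
The $m_k$ words of the cell $S_k$ are used cyclically, so each has probability $|S_k|/m_k$.

{\em Step 4: counting the words.}
Let $I=(s,t]$ and $n=t-s$. By the cyclic order,
\[
R^Y(I)=\sum_j\min\big(m_j,\ \#(A_j\cap I)\big).
\]
Let $k\ge1$ be the least index with $\alpha_k\le v_n$.
Then $\ell\le n$ on $S_j$ for $j<k$, and $\ell\ge n$ a.e.\ on $S_j$ for $j>k$.
By (\ref{sep}) and (\ref{even}), the minimum is $m_j$ for $j<k$ and $\#(A_j\cap I)$ for $j>k$.
Together with (\ref{Vint}), this gives
\begin{align*}
R^Y(I)&=M_{k-1}+\min\big(m_k,\#(A_k\cap I)\big)+N(\alpha_k,t)-N(\alpha_k,s),\\
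V(n)&=W(\alpha_{k-1})+\int_{S_k}\min(n,\ell)\,dx+n\alpha_k .
\end{align*}
The first terms differ by less than 1. The second terms differ by at most 24, by (\ref{border}) and (\ref{even}).
The remaining difference is $D(\alpha_k,t)-D(\alpha_k,s)$, and replacing $\alpha_k$ by $\alpha_{k-1}$ changes it by at most 11. Hence
\begin{equation}\label{main}
\big|R^Y(I)-V(n)-\big(D(\alpha_{k-1},t)-D(\alpha_{k-1},s)\big)\big|\le36 .
\end{equation}

If $k=1$, then $D(\alpha_{k-1},\cdot)=0$.
If $k>1$, then $[\alpha_{k-1},1]$ contains only slopes with indices less than $n$, so $\rho_{k-1}\le d_n$.
By (\ref{tents}) and (\ref{series}), $D(\alpha_{k-1},t)$ has mean zero and absolute value at most $16(d_n+1)$.
Since $\Lambda_c^2\le\Lambda_c$, Khintchine's inequality bounds its $L^r$ norm by an absolute multiple of $\sqrt{r(d_n+1)}$.
So (\ref{main}) implies (\ref{mean})--(\ref{mom}), and it would still do so with 50 in place of 36. \hfill$\Box$

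\bigskip
{\em Proof of Theorem 4.1}

Concavity of $\E R_n$ and the bound (\ref{U}) were noted in Section 1, and $U_p(n)=o(n)$.
In an ergodic text every word occurs, so $R_n\to\infty$ a.s. This proves the first statement.

Let $V\le U_p$, and let $Y$ be the text constructed above.
List its words cell by cell, and let $Q_i$ be the total probability of the words after the first $i$.
Then $Q_{M_k}=\alpha_k$, and $Q_i$ is linear in $i$ between $M_{k-1}$ and $M_k$.
As $M_k\le W(\alpha_k)$ for all $k$, such a point $(Q_i,i)$ lies on or below the chord of $W$ over $S_k$. Therefore
\[
i<W(Q_i)+13,\qquad i\ge0 .
\]
By (\ref{U}), $V(n)-n\bar p_j\le j$ for all $n$. So $W(\bar p_j)\le j<W(Q_{j+13})$, and hence $Q_{j+13}\le\bar p_j$.

Merge the first 14 words of $Y$ into one. This changes each $R(I)$ by at most 13.
Let $q$ be the new word distribution, in non-increasing order. Then $\bar q_j\le Q_{j+13}\le\bar p_j$ for $j\ge1$.
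Theorem 2.1 now gives a stationary ergodic text with word distribution $p$, and changes each $R(I)$ by at most 1 more.
This text satisfies (\ref{main}) with 50 in place of 36. \hfill$\Box$

\bigskip
{\em Proof of Corollary 4.1}

Under (\ref{Zipf}), about $(cn)^\theta$ words have $np_i\ge1$, and the other words contribute about $(cn)^\theta\theta/(1-\theta)$ to $U_p(n)$.
So $U_p(n)\sim(cn)^\theta/(1-\theta)$.
Necessity follows from (\ref{U}) and Fatou's lemma.
For sufficiency, apply Theorem 4.1 and Lemma 3.1 to $V(n)=\min(Cn^\beta,U_p(n))\sim Cn^\beta$. \hfill$\Box$

\bigskip
{\em Proof of Theorem 4.2}

Here constants may depend on $p$, $\beta$ and $C$, and $\asymp$ denotes equality up to such constant factors.
A set $A\subset\mathbb Z$ has {\em density $a$ with error $b$} if $|\#(A\cap I)-a|I||\le b$ for all $I$.
We enumerate sets by consecutive integers, giving number 1 to the first positive element.
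To {\em thin} $A$ in the ratio $\lambda\le1$, keep its $s$th element when $[s\lambda]>[(s-1)\lambda]$.
In any passage, the number of elements kept is within 1 of $\lambda\,\#(A\cap I)$.

Fix a realisation of the text $Y$ from the proof of Theorem 3.2 for $V(n)=\min(n,Cn^\beta)$.
Number its words cell by cell, and let $q_i$ be their probabilities.
By (\ref{even}), the occurrences of the word $i$ have density $q_i$ with error 2.
As $x\to0$, the functions $\ell(x)$ and $W(x)$ are asymptotic to positive multiples of $x^{-1/(1-\beta)}$ and $x^{-\beta/(1-\beta)}$.
So $\kappa([(1-\delta)x,x])\to\infty$ for each $\delta\in(0,1)$.
Since $\kappa$ grows with the interval, $\alpha_k/\alpha_{k-1}\to1$.
A word $i$ of the cell $S_k$ then has $i\sim W(\alpha_k)$ and $q_i\asymp1/\ell(\alpha_k)\asymp i^{-1/\beta}$ as $k\to\infty$.

Let $[0,y_j]$ be the successive parts adjacent to $0$ in round 0, with $y_0=1$.
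Then $y_{j+1}/y_j\to1/2$. Only round 0 contributes to (\ref{series}) at $y_j$, so $|D(y_j,t)|\le3$.
Call the words of the cells in $[y_{j+1},y_j]$ the {\em group} $j$.
Their positions form a set $E_j$ of density $\varepsilon_j=y_j-y_{j+1}$ with error 12.
For large $j$, the words of this group have $i\asymp W(y_j)$ and $p_i\ge q_i$.
Let $b_j$ be the least integer that bounds $p_i/q_i$ in the group. Then
\[
b_j\asymp W(y_j)^{1/\beta-1/\theta},\qquad b_j\varepsilon_j\asymp W(y_j)^{1-1/\theta}.
\]
The numbers $W(y_j)$ grow geometrically. So the sums $\sigma_j=\sum_{l\ge j}b_l\varepsilon_l$ are finite, and $\sigma_{j+1}/\sigma_j$ is bounded away from 1.
Fix $j_0$ so large that these facts hold for $j\ge j_0$, and that $\sigma_{j_0}<1-y_{j_0}$.

Erase the words $1,\ldots,i_0$ that form the groups $j<j_0$.
The freed positions have density $1-y_{j_0}$ with error 6.
By successive thinning, choose among them sets $B_{j_0}\supset B_{j_0+1}\supset\ldots$ with densities $\sigma_j$.
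The ratios $\sigma_{j+1}/\sigma_j$ stay away from 1, so the errors are uniformly bounded.
Thus $E'_j=B_j\setminus B_{j+1}$ has density $b_j\varepsilon_j$ with error $O(1)$.

Cut $E'_j$ into consecutive batches of $b_j$ elements, and give the $s$th batch to the $s$th element of $E_j$.
Both lie at $s/\varepsilon_j+O(1/\varepsilon_j)$.
For a word $i$ of a group $j\ge j_0$, put $\lambda_i=p_i/q_i-1$.
Write $[s\lambda_i]-[(s-1)\lambda_i]\le b_j$ copies of this word into the batch that belongs to its $s$th occurrence in $Y$.

Let $|I|=n$. In each group, all but $O(1)$ elements of $E_j$ lie, together with their batches, either entirely inside $I$ or entirely outside $I$.
So a word $i>i_0$ of the group $j$ now occurs in $I$
\[
np_i+O(b_j)=np_i\big(1+O(i^{1/\beta}/n)\big)
\]
times, as required.

The words of the groups $j,j+1,\ldots$ occupy a subset of a set of density $y_j+\sigma_j$ with error $O(1)$, and $y_j+\sigma_j\to0$.
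It follows that the positions still unfilled make up a proportion $p_1+\ldots+p_{i_0}+o(1)$ of $I$, uniformly in $I$.
Share them among the words $1,\ldots,i_0$, in proportion to $p_i$, by successive thinning.
This proves the second statement for all $i$.

It remains to compare $R(I)$ with $R^Y(I)=Cn^\beta+O(\log n)$.
The words $1,\ldots,i_0$ account for a difference of at most $i_0$. All other words keep their old positions.
The copies of a group $j$ add $O(1)$ different words to $I$, and they add none unless $E'_j$ meets $I$.
There are $O(\log n)$ indices with $\sigma_j>1/n$, and the sets $E'_j$ with $\sigma_j\le1/n$ have altogether $O(1)$ points in $I$.
Hence $R(I)=Cn^\beta+O(\log n)$. \hfill$\Box$

\bigskip

\footnotesize

{\sc Altmann, E. G., Gerlach, M.}, 2016. Statistical laws in linguistics. In: Creativity and Universality in Language, Springer. arXiv:1502.03296.

{\sc Bahadur, R. R.}, 1960. On the number of distinct values in a large sample from an infinite discrete distribution. Proc. Nat. Inst. Sci. India 26A, Supp. II, 67--75.

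{\sc Bateman, M.}, 2009. Kakeya sets and directional maximal operators in the plane. Duke Math. J. 147, 55--77.

{\sc Chebunin, M., Kovalevskii, A.}, 2016. Functional central limit theorems for certain statistics in an infinite urn scheme. Statist. Probab. Lett. 119, 344--348.

{\sc Chebunin, M., Kovalevskii, A.}, 2017. A statistical test for the Zipf's law by deviations from the Heaps' law. arXiv preprint, November 2017.

{\sc D\k{e}bowski, \L.}, 2025. From Zipf's law to neural scaling through Heaps' law and Hilberg's hypothesis. arXiv:2512.13491.

{\sc D\k{e}bowski, \L.}, 2026. Vocabulary growth fundamentals: Bernstein functions and Hausdorff sequences. arXiv:2608.29449.

{\sc Denning, P. J., Schwartz, S. C.}, 1972. Properties of the working-set model. Comm. ACM 15, 191--198.

{\sc Gerlach, M., Altmann, E. G.}, 2014. Scaling laws and fluctuations in the statistics of word frequencies. New J. Phys. 16, 113010.

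{\sc Hal\'asz, G.}, 1981. On Roth's method in the theory of irregularities of point distributions. In: Recent Progress in Analytic Number Theory, Vol. 2, Academic Press, 79--94.

{\sc Hardy, G. H., Littlewood, J. E., P\'olya, G.}, 1952. Inequalities, 2nd ed. Cambridge University Press.

{\sc Karlin, S.}, 1967. Central limit theorems for certain infinite urn schemes. J. Math. Mech. 17, 373--401.

{\sc van Leijenhorst, D. C., van der Weide, T. P.}, 2005. A formal derivation of Heaps' law. Information Sciences 170, 263--272.

{\sc L\"u, L., Zhang, Z.-K., Zhou, T.}, 2010. Zipf's law leads to Heaps' law: analyzing their relation in finite-size systems. PLoS ONE 5, e14139.

{\sc Roth, K. F.}, 1954. On irregularities of distribution. Mathematika 1, 73--79.

{\sc Schmidt, W. M.}, 1972a. Irregularities of distribution. VI. Compositio Math. 24, 63--74.

{\sc Schmidt, W. M.}, 1972b. Irregularities of distribution. VII. Acta Arith. 21, 45--50.

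{\sc Tijdeman, R., Voorhoeve, M.}, 1981. Bounded discrepancy sets. Compositio Math. 42, 375--389.

\end{document}
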